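# Without a Horizon Bound, REINFORCE Can Fail at Every Constant Learning Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Tabular softmax REINFORCE converges almost surely to the optimal value in finite-horizon Markov decision processes (MDPs), whatever its constant learning rate. We study how far the horizon assumption can be relaxed. Consider MDPs with infinitely many finite layers and bounded returns, in which every action ends the episode with probability at least $1-\gamma$. Call a state *deep* if arbitrarily long episodes can start from it, and suppose that deep states have at most $K$ actions. **First**, we prove that convergence survives when $\gamma<1/K$. **Second**, for each $K\ge2$ and $1/K<\gamma<1$, we construct one such MDP on which uniformly initialized REINFORCE fails almost surely at each constant learning rate. Its value swings forever between nearly the best and nearly the worst possible. The example uses finite but unboundedly large action sets at states within two steps of termination. If action sets at deep states may also grow, the same failure occurs with arbitrarily light tails for the episode length.

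## 1 Introduction

REINFORCE (Williams, 1992) moves the parameters of a policy along an unbiased estimate of the gradient of its value. For tabular softmax policies it needs no tuning in order to converge. Mei et al. (2024) proved almost sure convergence at every constant learning rate in bandits without ties. Robertson et al. (2025) allowed ties and extended the result to all finite-horizon MDPs.

Their proof starts at the last step of the episode and works backward. Many tasks have no last step: a sequence generator, for instance, runs until it emits a stop symbol. One might expect a light tail for the episode length to be as good as a bound, because distant steps then contribute little value. We show that this holds only up to a threshold. We make three contributions.

i) **Convergence below a threshold.** If deep states have at most $K$ actions and $\gamma<1/K$, REINFORCE converges almost surely at every constant learning rate (Theorem 4.1).

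ii) **Failure above it.** In the same class with $\gamma>1/K$, a single MDP defeats every constant learning rate, however small, from the uniform policy. Almost surely, *every* deterministic policy on the deep states is a limit point, and regret is linear along a subsequence (Theorem 4.2). Neither theorem bounds the number of actions at non-deep states.

iii) **No tail condition suffices alone.** Without a bound on $K$, the failure is compatible with any prescribed positive bounds on the continuation probabilities (Corollary 4.3).

Other convergence theorems treat exact gradients in finite discounted MDPs (Agarwal et al., 2021) or small learning rates with a finite horizon (Klein et al., 2024). The guarantee for arbitrary learning rates also covers bandits with suitable linear features (Lin et al., 2025) or with value baselines (Liu et al., 2026). Liu et al. exhibit infinitely many backward steps, but their size vanishes. The lower bounds of Li et al. (2021), Baudry et al. (2025) and Lattimore (2026) concern speed or regret. Convergence itself can fail for other updates, such as stochastic natural gradients (Chung et al., 2021) and Monte Carlo exploring starts (Oliviers and Vinnicombe, 2026). We know of no earlier example of almost sure failure for unmodified tabular REINFORCE in a discounted MDP with finitely many actions per state.

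## 2 Challenges of an Unbounded Horizon

### 2.1 Setting

The state space is a disjoint union of finite layers $\mathcal S_0,\mathcal S_1,\dots$, and each state has finitely many actions. Episodes start from a fixed distribution on $\mathcal S_0$. An action produces a random reward and either ends the episode or leads to the next layer. The *return* from a visited state is the sum of the rewards from that state onward. We assume that episodes end almost surely under every policy and that all returns lie in $[-R,R]$.

The MDP is *$\gamma$-discounted* if every action ends the episode with probability at least $1-\gamma$. The *height* of a state is the supremum of the possible lengths of an episode started there. States of infinite height are *deep*. A finite-horizon MDP has none.

We use the algorithm of Robertson et al. (2025). The policy is $\pi_t(a|s)\propto e^{\theta_t(s,a)}$. If an episode visits $s$, takes action $A$ there and obtains return $G$, then

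$$\theta_{t+1}(s,a)=\theta_t(s,a)+\eta G\big(\mathbb I\{A=a\}-\pi_t(a|s)\big).\tag{1}$$

Unvisited states are unchanged. Write $V_t,Q_t$ for the value functions of $\pi_t$, and $d_t(s)$ for the probability that $\pi_t$ visits $s$. Let $\mathbb E_t,\mathbb P_t$ condition on the first $t$ episodes, and let $\Delta X_t=X_{t+1}-X_t$. We drop $s$ and $t$ when they are clear.

For a set $U$ of actions at one state, let $\theta(U)$ and $\pi(U)$ denote sums over $U$. From (1),

$$\mathbb E_t\Delta\theta(U)=\eta d_t\sum_{a\in U,\,b\notin U}\pi(a)\pi(b)\big(Q(a)-Q(b)\big),\tag{2}$$

$$|\Delta\theta(U)|\le\eta R,\qquad \mathbb E_t|\Delta\theta(U)|\le2\eta R\,d_t\,\pi(U)(1-\pi(U)).\tag{3}$$

The sum of a state's logits is conserved, and we normalize it to zero. In particular $\pi(a)\le e^{\theta(a)}$.

### 2.2 Limitations of Backward Induction

The following heuristic explains the threshold. Suppose that values in the next layer oscillate with amplitude $\omega$. Each action value then ranges over an interval of length $\gamma\omega$, and $K$ such intervals can overlap in a chain. When the preferred action's value falls, the learner may switch to the next action, whose value may fall in turn. The state's value can thus sweep a range of nearly $K\gamma\omega$. This resembles the survival of dominated strategies under fluctuating payoffs (Hofbauer and Sandholm, 2011).

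With a finite horizon, $\omega=0$ in the last layer and there is nothing to amplify. A counterexample must make the algorithm generate its own oscillations at ever greater depths. It must also carry them back to states that have already been trained for a very long time.

## 3 The Bandit Problem at a Single State

### 3.1 Exploration and Separation

The first lemma is the exploration property of Robertson et al. (2025, Lemmas 3.1 and 4.1), stated for our setting. All proofs for this section are in Appendix B.

**Lemma 3.1 (Exploration).** *Almost surely, $\sum_t d_t(s)\pi_t(a|s)=\infty$ for every reachable state $s$ and every action $a$.*

Their nonstationary bandit theorem requires the action values to stay near a fixed vector. We need to allow arbitrary fluctuations within two separated groups.

**Proposition 3.2 (Separation).** *Fix a reachable state, a nonempty proper subset $U$ of its actions, and $\delta>0$. Almost surely, if $\min_{a\in U}Q_t(a)\ge\max_{b\notin U}Q_t(b)+\delta$ for all large $t$, then $\pi_t(U)\to1$.*

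### 3.2 Oscillations from Sampling Noise

A *pump* is a two-layer MDP consisting of one *selector* state followed by finitely many *cells*. Let $W_j$ be the selector's value after $j$ visits, starting from zero logits. Since (1) uses only subsequent rewards, the law of $(W_j)$ is unchanged when the pump is placed in a larger MDP and entered through its selector.

**Proposition 3.3 (Pump).** *Fix $\gamma\in(0,1)$ and a compact interval $I\subset(0,\infty)$. There is $h\in(0,1/8]$ with the following property, where $c=h/10$. Fix $N,m\ge1$ and $\varepsilon'>0$, and put*

$$T_0=D^2,\qquad T_i=\lceil\exp((\log D)^{i+1})\rceil\quad(1\le i\le m).$$

*For every large integer $D$ there is a $\gamma$-discounted pump, with returns in $[-1/2,1/2]$ and values in $[-1/8,1/8]$, that behaves as follows. For each $\eta\in I$ there are stopping times $\sigma_{i,r}$, $1\le r\le2N$, such that with probability at least $1-\varepsilon'$, for all $1\le i\le m$:*

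*(a) $W_j\ge h/4$ for $T_{i-1}^2\le j\le cT_i$;*

*(b) $\sigma_{i,1}\ge cT_i$, $\ \sigma_{i,r+1}\ge\sigma_{i,r}+cT_i$, and $\sigma_{i,2N}\le NT_i$;*

*(c) $(-1)^{r+1}W_j\ge h/4$ for $\sigma_{i,r}\le j\le\sigma_{i,r}+cT_i$.*

*Proof sketch.* With skewed rewards, one update lowers a cell's expected value. An action leading to many cells therefore declines slowly from a positive to a negative value. A selector with $D$ additional zero-reward actions plays one such action until its cumulative return is about zero, and then moves to another.

The amplitude $h$ does not depend on $N$ or $m$. We can therefore build an amplifier first and then supply it with as many trials as it needs.

## 4 Reinforcement Learning

### 4.1 Convergence Below the Threshold

**Theorem 4.1 (Convergence).** *In the setting of Section 2.1, suppose that*

$$\kappa:=\sup_{s\text{ deep}}\sum_a\mathbb P(\text{the next state is deep}\mid s,a)<1.$$

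*Then for every $\eta>0$ and every initialization, $V_t(s)\to V^*(s)$ almost surely at all reachable states. The condition holds if the MDP is $\gamma$-discounted, deep states have at most $K$ actions, and $\gamma<1/K$.*

*Proof.* Let $\omega(s)=\limsup V_t(s)-\liminf V_t(s)$ and $J_a=[\liminf Q_t(s,a),\limsup Q_t(s,a)]$. Let $J$ be the highest connected component of $\bigcup_aJ_a$, and let $U=\{a:J_a\subset J\}$. Any other interval lies a positive distance below $J$, so $\pi_t(U)\to1$ by Proposition 3.2. Every limit point of $V_t(s)$ therefore lies in $J$, and

$$\omega(s)\le\sum_a|J_a|\le\sum_a\sum_{s'}P(s'|s,a)\,\omega(s').$$

Induction on height gives $\omega=0$ at non-deep states. Over reachable deep states we then have $\sup\omega\le\kappa\sup\omega$. Since $\omega\le2R$, it vanishes there too.

All values thus converge. Each $J_a$ is a point, so the limits satisfy $V_\infty(s)=\max_aQ_\infty(s,a)$, the Bellman optimality equation. Applying the same induction and contraction to $|V_\infty-V^*|$ gives $V_\infty=V^*$. ∎

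### 4.2 Failure Above the Threshold

**Theorem 4.2 (Non-Convergence).** *Let $K\ge2$, $\gamma\in(1/K,1)$ and $\varepsilon\in(0,1/8]$. There is a $\gamma$-discounted MDP with start state $s_0$ and episode returns in $[0,1]$, whose deep states have at most $K$ actions and whose other states have height at most two, with the following property. For each $\eta>0$, REINFORCE started from $\theta_0=0$ almost surely satisfies:*

*(a) For every assignment $\varphi$ of actions to the deep states, there are times $t_k\to\infty$ with $\pi_{t_k}(\varphi(s)|s)\to1$ at every deep $s$.*

*(b) $\liminf_tV_t(s_0)\le\varepsilon$ and $\limsup_tV_t(s_0)\ge1-\varepsilon$.*

*(c) $\limsup_{n}\frac1n\sum_{t<n}\big(V^*(s_0)-V_t(s_0)\big)\ge1-2\varepsilon$.*

**Corollary 4.3 (Light Tails).** *Let $\gamma_0,\gamma_1,\ldots$ be any positive numbers. Without the bound $K$, conclusions (a)–(c) hold for an MDP in which every action in layer $l$ continues the episode with probability at most $\gamma_l$.*

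### 4.3 Steering a Trained Policy

Let $\mathcal C$ be a finite set of states. Suppose that each has between 2 and $K$ actions, has returns in $[0,1]$, and is visited with probability at least $d_{\min}>0$ under every policy. A *configuration* $\varphi$ assigns an action to each state of $\mathcal C$. The logits are *$L$-locked on $\varphi$* at scale $T$ if

$$|\theta(s,\varphi(s))-\theta(s,a)-\log T|\le L\qquad(s\in\mathcal C,\ a\ne\varphi(s)).$$

The next three lemmas, proved in Appendix C, hold for all large $T$ and all $\eta$ in a compact interval $I\subset(0,\infty)$. Their constants depend only on $|\mathcal C|,K,d_{\min},I$ and the named parameters. They do not depend on $T$ or on the rest of the MDP. Probabilities are conditional on the past.

**Lemma 4.4 (Settling).** *Given $\delta,\epsilon>0$, there is $L$ with the following property. Suppose that the logits of $s\in\mathcal C$ are $o(\log T)$ at a time $t_0\le T/2$. Let $\nu$ be the first $t\ge t_0$ with $Q_t(s,1)<\max_{a\ne1}Q_t(s,a)+\delta$. With probability at least $1-\epsilon$, either $\nu<T$, or for all $a\neq1$,*

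$$\theta_t(1)-\theta_t(a)\ge\log T-L\quad(T\le t\le\nu),\qquad \theta_T(1)-\theta_T(a)\le\log T+L.$$

**Lemma 4.5 (Holding).** *Given $L,B$, there are $L'$ and $p>0$ such that logits $L$-locked on $\varphi$ at a stopping time remain $L'$-locked on $\varphi$ for $BT$ episodes with probability at least $p$.*

**Lemma 4.6 (Switching).** *Given $L,c,\delta>0$, there are $L'$ and $p>0$ with the following property. Suppose that the logits are $L$-locked on $\varphi$ at a stopping time. Let $\varphi'$ replace $a=\varphi(s)$ by $b$ at one state $s$. With probability at least $p$, one of the following happens within $cT$ episodes:*

*(i) the logits become $L'$-locked on $\varphi'$;*

*(ii) $Q_t(s,b)<Q_t(s,a)+\delta$ while all logits of $\mathcal C\setminus\{s\}$ are within 2 of their starting values.*

Thus a trained policy can follow any fixed sequence of improving switches, with a probability that does not vanish with its age. Designing such sequences is a familiar technique in lower bounds for policy iteration (Melekopoglou and Condon, 1994).

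### 4.4 The Construction

Choose $\beta\in(1/K,\gamma)$. Since $(K-1)\beta>1-\gamma$, we can fix $\chi$ with $1<\chi<(K-1)\beta/(1-\gamma)$.

**Blocks.** Given $\alpha\in(0,1/8]$, define

$$w_0=\gamma\alpha/2,\qquad b_j=\min(1,\chi w_j),\qquad w_{j+1}=\gamma w_j+(1-\gamma)b_j.$$

The sequence $w_j\le1$ is nondecreasing and grows geometrically while $b_j<1$. Hence $b_j=1$ from some index $j_0$ on.

A *block* is a complete $K$-ary tree with leaves at level 0 and root at level $H$.

- A leaf has two actions. They *exit* the block with probabilities $\gamma$ and $\gamma/2$ respectively, and otherwise end the episode with reward $1/2$.
- A state at level $j+1$ has $K$ actions. Action $i$ leads to child $i$ with probability $\beta$, and to a uniformly random child with probability $\gamma-\beta$. Otherwise it ends the episode with reward $\frac12+b_j\big(\frac12-\frac{i-1}{K-1}\big)$.

Unspecified rewards are zero. All leaves will share the same expected return $x\in[0,1]$ after exiting. At a leaf, $Q(1)-Q(2)=\frac\gamma2(x-\frac12)$. At level $j+1$, with child values $V^{(i)}$,

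$$Q(i)-Q(i+1)=\frac{(1-\gamma)b_j}{K-1}+\beta\big(V^{(i)}-V^{(i+1)}\big),\qquad \frac{(1-\gamma)b_j}{K-1}<\beta w_j.\tag{4}$$

Call a policy on a subtree *all-first* or *all-last* if it always takes the first or the last action. By induction on $j$:

$$\text{if }x\ge\tfrac12+\alpha,\text{ all-first beats all-last by at least }w_j\text{ at level }j.\tag{5}$$

Whatever $x$ is, the root's values under the all-first, all-last and uniform policies are within $\gamma^{H-j_0}$ of $1$, $0$ and $1/2$ respectively.

**Stages.** Let $h_k$ be the amplitude in Proposition 3.3 for $I_k=[1/k,k]$. Stage $k$ consists of one pump and $M_k$ identical blocks with $\alpha_k=h_k/16$. Their height is chosen so that $\gamma^{H-j_0}\le\varepsilon_k$, where $\varepsilon_1=\varepsilon$ and $\varepsilon_{k+1}=h_k/16$.

With probability $1/2$, an exit from stage $k$ pays $1/2$ and enters pump $k$. Otherwise it leads to the root of a uniformly random block of stage $k+1$. We take $M_1=1$ and let $s_0$ be the first root. The pumps and the other $M_k$ are chosen in Section 4.5.

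This MDP is $\gamma$-discounted. Its deep states are the block states, and their returns lie in $[0,1]$. If $W^{(k)}$ is the value of pump $k$ and $\bar V_{k+1}$ is the average root value in stage $k+1$, the exit value of stage $k$ is

$$x_k=\tfrac12\big(\tfrac12+W^{(k)}\big)+\tfrac12\bar V_{k+1}.\tag{6}$$

**Moves.** Let $\mathcal C_k$ be the set of block states in stages $1,\dots,k$. Values on $\mathcal C_k$ are determined by the policy there, by $x_k$, and by $W^{(1)},\dots,W^{(k-1)}\in[-\frac18,\frac18]$. Call the input $x_k$ *high* if $x_k\ge\frac12+\alpha_k$ and *low* if $x_k\le\frac12-\alpha_k$.

A *move* changes a configuration at one state to an action of strictly larger value. The improvement must hold for all high inputs or for all low inputs, whatever the values of the earlier pumps.

**Lemma 4.7 (Reachability).** *Every configuration of $\mathcal C_k$ can be reached from every other by finitely many moves. Moreover, action 1 is strictly best at a state whenever the input is high and all deeper states of $\mathcal C_k$ take action 1.*

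*Proof.* For a stage $l<k$, making stage $l+1$ all-first gives $x_l\ge5/8$ by (6), and making it all-last gives $x_l\le3/8$. For $l=k$ we may choose the type of input. So in every stage we can arrange either $x_l\ge\frac12+\alpha_l$ or $x_l\le\frac12-\alpha_l$. This permits both switches at a leaf.

To switch from $a$ to an adjacent action $b$ at level $j+1$, arrange $x_l\ge\frac12+\alpha_l$. Make the subtree of child $b$ all-first and that of child $a$ all-last. By (4) and (5), the switch is a move.

These preparations involve only deeper layers. We can therefore induct upward: set the states of a layer one at a time, preparing each switch below it, and finally set the deeper layers as desired.

For the second claim, a leaf then has exit value above $1/2$. At any other state the children have equal values, so (4) applies. ∎

### 4.5 Proof of Non-Convergence

*Proof of Theorem 4.2.* Suppose that $M_1,\dots,M_k$ and pumps $1,\dots,k-1$ have been chosen. The states of $\mathcal C=\mathcal C_k$ and the next selector are each visited with probability at least some $d_{\min}>0$ under every policy.

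For each configuration $\varphi$, fix a sequence of moves from all-first to $\varphi$. Let $N$ bound their lengths. By compactness, the margins of these moves, and those in the second claim of Lemma 4.7, are at least some $2\delta>0$. They remain at least $\delta$ if the policy is perturbed by $o(1)$.

Take the pump of Proposition 3.3 with parameters $I_k,N,m,\varepsilon',D$. We will fix $m,\varepsilon',D$ last, in that order. Choose $M_{k+1}\ge16T_m^3/h_k$. At most $t$ blocks of stage $k+1$ are touched in $t$ episodes, so

$$|\bar V_{k+1}-\tfrac12|\le\varepsilon_{k+1}+t/M_{k+1}\le h_k/8\qquad(t\le T_m^3),$$

whatever the later stages are. Until time $T_m^3$, the input is therefore high when $W^{(k)}\ge h_k/4$ and low when $W^{(k)}\le-h_k/4$.

**A good event.** Fix $\eta\in I_k$. Let $\mathcal G$ be the event that the conclusions of Proposition 3.3 hold and that, for all $t\ge D$:

- the selector has been visited at least $d_{\min}t/2$ times;
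- $|\theta_t(s,a)|\le3K\log t$ throughout $\mathcal C$.

The first item holds with probability $1-o(1)$ by Azuma's inequality. For the second, a logit below $-2\log\max(t,D)$ belongs to an action of probability at most $\max(t,D)^{-2}$. By (3), its total movement from such positions has expectation $O(1/D)$. So with probability $1-o(1)$ all logits stay above $-2\log\max(t,D)-\eta-1$, and conservation gives the upper bound. Thus $\mathbb P(\mathcal G^c)\le\varepsilon'+o(1)$.

**One trial.** Fix a target $\varphi$. Trial $i\le m$ consists of the episodes in $[t_i,t_{i+1})$, where $t_i=T_{i-1}^3$. It *succeeds* if it contains an interval $[t,kt]$ throughout which $\pi(\varphi(s)|s)\ge1-1/k$ for all $s\in\mathcal C$.

Put $T=\lfloor cT_i\rfloor$. On $\mathcal G$ the input is high during $[t_i,T]$. It is then alternately high and low in $2N$ disjoint windows of $T$ episodes. These windows begin at stopping times in $[T,BT]$, where $B=3N/(cd_{\min})$.

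Let $\mathcal C$ have $n$ layers. Since $\log t_i=o(\log T)$, we can choose times $t_i=t^{(0)}<\dots<t^{(n)}<T$ such that the logarithm of each is negligible relative to that of the next. Apply Lemma 4.4 to the $l$-th deepest layer from time $t^{(l-1)}$, at scale $t^{(l)}$. Inductively, that layer takes action 1 with probability $1-o(1)$ throughout $[t^{(l)},T]$, so Lemma 4.7 provides the gap for the layer above.

Apply Lemma 4.4 once more to every state, from time $t^{(n)}$ at scale $T$. Using $\epsilon=1/(4|\mathcal C|)$ throughout, we find that with conditional probability at least $1/2$, either $\mathcal G$ fails or $\theta_T$ is $L$-locked on all-first.

Perform move $r$ in window $2r-1$ or $2r$, according to the input it needs. Use Lemma 4.5 to wait for that window and Lemma 4.6 to make the move. Alternative (ii) of Lemma 4.6 is impossible on $\mathcal G$. After the last move, hold for $k(B+1)T$ episodes. For large $D$, completing these steps makes the trial succeed.

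There are at most $2N+2$ steps. Given that the earlier ones were completed, each has a conditional probability bounded below of ending in completion or in the failure of $\mathcal G$. Hence

$$\mathbb P_{t_i}(\text{trial }i\text{ succeeds})\ge p-(2N+2)\,\mathbb P_{t_i}(\mathcal G^c)$$

for large $D$, where $p>0$ **does not depend on $m$, $\varepsilon'$ or $D$**.

**Many trials.** Let $u_i$ be the probability that the first $i$ trials fail. Then $u_i\le(1-p)u_{i-1}+(2N+2)\mathbb P(\mathcal G^c)$, so

$$u_m\le(1-p)^m+(2N+2)\,\mathbb P(\mathcal G^c)/p.$$

Choose $m$, then $\varepsilon'$, then $D\ge k$, so that the sum of this bound over all configurations is at most $2^{-k}$ for every $\eta\in I_k$. This completes stage $k$.

Each $\eta>0$ lies in all but finitely many $I_k$. By the Borel–Cantelli lemma, almost surely every configuration of $\mathcal C_k$ has a successful trial for all large $k$. This proves (a). The all-first and all-last configurations give (b) and show that $V^*(s_0)\ge1-\varepsilon$. Finally, all-last keeps the value below $\varepsilon+o(1)$ on intervals $[t,kt]$ with $k\to\infty$, which gives (c). ∎

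*Proof of Corollary 4.3.* Assume $\gamma_l\le1/2$ by decreasing it if necessary. In layer $l$ use $\gamma=\gamma_l$ and $\beta=\gamma_l/2$, and set every $b_j=1$. In stage $k$, first choose $H$ with $2^{-H}\le\varepsilon_k$. This fixes the selector's layer, hence $h_k$ and the $w_j$. Then give each level enough actions and children for the inequality in (4) to hold. Each $\mathcal C_k$ is still finite, so the rest of the proof applies unchanged. ∎

## 5 Conclusions and Future Work

With at most $K$ actions at deep states, the finite-horizon guarantee extends to every discount below $1/K$ and to none above it. Reducing the learning rate does not restore it.

Three questions remain open. We have not settled the case $\gamma=1/K$. Our pumps need large action sets, so the threshold may be higher when *all* states have at most $K$ actions. Finally, our failures arise from rare sequences of switches at very late times. They rule out almost sure convergence, but the proof does not rule out convergence in probability.

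## A Technical Tools

We use three standard facts.

- *Lévy's lemma.* For bounded nonnegative $X_t$ known at time $t+1$, the sums $\sum X_t$ and $\sum\mathbb E_tX_t$ are almost surely both finite or both infinite.
- *The martingale strong law.* Let $\rho_t\ge0$ be adapted and $\tau_t=\sum_{u<t}\rho_u$. A martingale with conditional variances $O(\rho_t)$ is almost surely $o(\tau_t)$ on $\{\tau_t\to\infty\}$.
- *The inequalities of Azuma and McDiarmid.* A martingale with $n$ increments bounded by $b$, or a function of $n$ independent variables each affecting it by at most $b$, deviates from its mean by $x$ with probability at most $2e^{-x^2/(2nb^2)}$.

Below, $C$ denotes a constant that may change from line to line. Once a pathwise bound is known to hold with high probability, we stop the process at its first violation, so that it can be used inside conditional expectations.

**Lemma A.1 (Drift).** *Let $\xi_t$ and $\rho_t\ge0$ be adapted. Suppose that, before a stopping time $\sigma$,*

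$$|\Delta\xi_t|\le B,\qquad\mathbb E_t|\Delta\xi_t|\le B\rho_t,\qquad\mathbb E_t\Delta\xi_t\ge b\rho_t,$$

*where $b>0$. There are $\lambda,C>0$, depending only on $b$ and $B$, such that for all $x>0$ and all $y$,*

$$\mathbb P\Big(\inf_{t\le\sigma}\xi_t\le\xi_0-x\Big)\le e^{-\lambda x},\qquad\mathbb E\sum_{t<\sigma}\rho_t\,\mathbb I\{y\le\xi_t\le y+1\}\le C.$$

*Proof.* Take $\lambda=\min(1/B,b/(2B^2))$. Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, we have $\mathbb E_te^{-\lambda\Delta\xi}\le1-\lambda b\rho_t/2$. The first claim is the maximal inequality for the supermartingale $e^{-\lambda\xi}$. For the second, start at the first entrance to $[y,y+1]$ and sum the expected decrements of $e^{-\lambda(\xi-y)}$. This gives $\frac{\lambda b}2\,\mathbb E\sum\rho_te^{-\lambda(\xi_t-y)}\le1$. ∎

## B Bandits

### B.1 Proof of Lemma 3.1

Suppose that $\sum d_t=\infty$ but $\sum d_t\pi_t(a)<\infty$. By (3) and Lévy's lemma, $\theta(a)$ has finite total variation. For the same reason, any other logit has finite total variation over the times when it is at most $\theta(a)$.

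All logits are therefore bounded below, and by conservation they are bounded. Then $\inf_t\pi_t(a)>0$, a contradiction. The lemma follows by induction on layers, since $d_t(s')\ge d_t(s)\pi_t(a|s)P(s'|s,a)$. ∎

### B.2 Proof of Proposition 3.2

Following Robertson et al. (2025), we first track $X=\theta(U)$. Put $P=\pi(U)$, $\rho=dP(1-P)$ and $\tau_t=\sum_{u<t}\rho_u$.

Suppose that $\tau_\infty<\infty$. Lévy's lemma gives $P(1-P)\to0$ along the visits to the state. The log-odds of $P$ change only at visits, by bounded amounts, so $P\to0$ or $P\to1$. Then $\sum dP$ or $\sum d(1-P)$ is finite, contradicting Lemma 3.1. Hence $\tau_t\to\infty$. By (2), (3) and the strong law, $X_t\ge\eta\delta\tau_t/2$ eventually.

For $b\notin U$, let $y_b=-X/|U^c|-\theta(b)$. This is the distance of $\theta(b)$ below the average logit outside $U$, so $\pi(b)\le e^{-y_b}(1-P)$. When $X\ge0$, some logit in $U$ is nonnegative, so also $\pi(b)\le e^{-y_b}P$. In that case $d\,\pi(b)\le2e^{-y_b}\rho$. Once the gap holds,

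$$\mathbb E_t\Delta y_b\le\big(-\eta\delta/|U^c|+4\eta Re^{-y_b}\big)\rho_t.$$

Choose $y^*\ge0$ above which this drift is nonpositive. Let $M$ be the martingale formed from the centered increments of $y_b$ at times when $y_b\ge y^*$ and $X\ge0$. Its conditional variances are $O(\rho_t)$. Looking back to the last time that $y_b$ was below $y^*$ gives

$$y_b(t)\le O(1)+2\max_{u\le t}|M_u|=o(\tau_t).$$

The $y_b$ sum to zero, so $|y_b|=o(\tau_t)$. Thus $\theta(b)=-X/|U^c|-y_b\to-\infty$, and $\pi(b)\to0$. ∎

### B.3 Proof of Proposition 3.3

Here "w.h.p." means with probability $1-o(1)$ as $D\to\infty$, uniformly over $\eta\in I$. We omit the rounding of pull counts.

**Step 1: a cell whose expected value falls.** A cell has two actions, both of which end the episode. The first pays $1/2$ with probability $q$ and $-1/4$ otherwise. The second pays $-1/2$ with probability $q'$ and $1/4$ otherwise. Let $v_j$ be the cell's expected value after $j$ updates. If $q'=q$, then $v_0=0$ and

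$$v_1=\frac{3q-1}4\Big[q\tanh\frac\eta4-(1-q)\tanh\frac\eta8\Big].$$

At $q=1/3$ the bracket is negative, by strict concavity of $\tanh$ on $(0,\infty)$. We can thus fix $q\in(1/3,1/2)$ and $c_0>0$ with $v_1\le-2c_0$ on $I$.

Now take $q'$ slightly below $q$. Then $v_0=3(q-q')/8$ is positive and as small as we like, while $v_0-v_1\ge c_0$. Fix $q'$ so that $h:=\gamma v_0\le(\gamma^2c_0)^2/256$. Both action means lie in $[-1/8,1/8]$.

**Step 2: a slowly declining arm.** An *arm of size $T$* is a selector action that pays zero. With probability $\gamma$ it moves to one of $T$ private cells, chosen uniformly, and otherwise it ends the episode. Let $g(j)$ be its action value after $j$ pulls, and let $S(j)$ be $\eta$ times the sum of its first $j$ returns.

Put $f(u)=\gamma\,\mathbb Ev_{\mathrm{Poisson}(\gamma u)}$. Then $f(0)=h$, $|f''|\le1$, and $f'(0)=-\mu$, where $\mu=\gamma^2(v_0-v_1)\in[\gamma^2c_0,1]$. Hence $|f(u)-h+\mu u|\le h/32$ for $u\le4h/\mu$.

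For $j\le T$, Poisson approximation gives $\mathbb Eg(j)=f(j/T)+O(1/T)$. Moreover $g(j)$ is a function of $j$ independent destinations and of the independent internal randomness of the $T$ cells. Each affects it by $O(1/T)$.

Set $T'=hT/\mu\in[hT,T/4]$. McDiarmid's and Azuma's inequalities show that, w.h.p. for each $T=T_i$ and all $j\le4T'$,

$$|g(j)-h(1-j/T')|\le h/16,\qquad S(j)=\eta\sum_{l<j}g(l)+o(T).$$

Consequently, for some $c_1>0$,

$$g\ge\tfrac{5h}{16}\text{ on }[0,\tfrac58T'],\qquad g\le-\tfrac{5h}{16}\text{ on }[\tfrac{11}8T',4T'],\tag{7}$$

$$S\ge c_1T\text{ on }[\tfrac12T',\tfrac32T'],\qquad S(3T')\le-c_1T.\tag{8}$$

**Step 3: the selector.** Give the selector $n_i$ arms of size $T_i$. Choose $n_m=N$, and then $n_{m-1},\dots,n_1$ successively large, so that a uniformly random ordering of the arms has the following property with probability at least $1-\varepsilon'/2$:

$$\text{for each }i,\text{ the first }N\text{ arms of size at least }T_i\text{ have size exactly }T_i.\tag{9}$$

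The total number $n$ of arms does not depend on $D$.

Add $D$ *idle* actions, which end the episode with reward zero. Choosing one causes no update, so their logits remain equal. Let $\pi_0$ be the probability of one idle action, and let $x_a$ be the logit of arm $a$ minus the idle logit. Then $\pi(a)=e^{x_a}\pi_0$ and $\pi_0=1/(D+\sum_be^{x_b})$. A pull of arm $b$ with return $G$ gives

$$\Delta x_a=\eta G\big(\mathbb I\{a=b\}-\pi(a)+\pi_0\big).\tag{10}$$

Put $\Lambda=\log D$, $J=\lceil\Lambda/(2\eta h)\rceil$ and $\ell_r=r\Lambda/(2n+2)$. An arm *fires* at its $J$-th pull. The $r$-th firing starts *run $r$*, which ends when that arm has $x_a\le\ell_r$. The arm is then *spent*. *Lull $r$* consists of the visits between run $r-1$ (or the start) and run $r$.

We prove by induction on $r\le n$ that the following hold w.h.p.

**(L)** Lull $r$ has at most $D^2$ visits and $O(\Lambda)$ pulls. At its end the firing arm has $x_a=\Lambda/2+o(\Lambda)$, and every other arm has $x_b\le\ell_{r-1}+o(\Lambda)$.

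**(R)** During run $r$, no other arm is pulled, and the other $x_b$ move by $D^{-\Omega(1)}$. The run contains at most $D^2$ idle visits and ends at a pull count in $[\frac32T',3T']$. The arm has probability $1-o(1)$ from $D^2$ visits after firing until its pull count reaches $\frac32T'$.

**Step 4: lulls.** As long as all $x_a\le2\Lambda/3$ and the lull has had at most $\Lambda^2$ pulls, the terms $-\pi(a)+\pi_0$ in (10) contribute $D^{-\Omega(1)}$ in total. Each $x_a$ then follows the increments of its own sum $S_a$, up to that error.

An unfired arm has touched at most $J$ of its cells. Its next return is therefore within $J/T_1$ in total variation of a fixed law with mean $h$, the same for all arms. By the law of large numbers, $S_a(j)=\eta hj+o(\Lambda)$ for all $j\le J$. So unfired arms satisfy $-o(\Lambda)\le x_a\le\Lambda/2+o(\Lambda)$.

By (7) and Azuma's inequality, a spent arm satisfies $x_a\le\ell_{r-1}+o(\Lambda)-\eta hl/8$ after $l=O(\Lambda^2)$ further pulls. After $O(\Lambda)$ pulls it is below $-2\Lambda$. Its probability is then at most $D^{-3}$, so w.h.p. it is not pulled again within $D^2$ visits.

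Both provisos in the first sentence thus hold for the first $D^2$ visits of the lull. An unfired arm is pulled with probability at least $D^{-1-o(1)}$ per visit, so some arm fires within that time.

It remains to control the other unfired arms at the moment of firing. Given that an unfired arm is pulled, it is $a$ with probability proportional to $e^{S_a}(1+O(D^{-\Omega(1)}))$. There are at most $nJ$ such pulls over all lulls. We can therefore couple them w.h.p. to an urn with i.i.d. returns and weights exactly $e^{S_a}$, from which each arm is removed at its $J$-th draw.

We realize this urn by Rubin's construction (Davis, 1990). Arm $a$ is drawn at the successive partial sums of

$$\zeta_a=\sum_{j\ge0}E_{a,j}\,e^{-S_a(j)},$$

where the $E_{a,j}$ are independent standard exponentials and $S_a$ now denotes the walk with i.i.d. increments. Memorylessness gives the required drawing probabilities.

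The $\zeta_a$ are finite, i.i.d. and independent of $D$. They have density at most 1 because of their first term, and the tails of the series tend to zero in probability uniformly on $I$. So w.h.p. the arms fire in the order of the $\zeta_a$, which is uniformly random. When one fires, the number of draws of each unfired arm is bounded in probability. Those arms have $x_b=o(\Lambda)$, proving (L).

**Step 5: runs.** Write $x,\pi,j$ for the running arm's relative logit, probability and pull count. Put $\rho=\pi(1-\pi)$ and $Y=e^x/D$. Stop if another arm is pulled, omitting that update, or if

$$Z:=\sum_{\text{visits in the run}}\ \sum_{b\ne a}\big(\pi(b)+\pi_0\big)$$

exceeds $D^{-1/(4n+4)}$. Until then the other $x_b$ move by $O(Z)$, so $w:=\sum_{b\ne a}e^{x_b}\le\sqrt D$.

The drift of $x$ is $\eta\pi(1-\pi+\pi_0)g(j)$, and $\pi_0\le1-\pi$. By (7), Lemma A.1 applies to $x$ in the *early phase* $j\le T'/2$, and to $-x$ in the *late phase* $\frac32T'\le j\le3T'$. In particular, w.h.p. the run does not end in the early phase.

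Since $Y(1-\pi+\pi_0)=\pi(D+w+1)/D$, a Taylor expansion of (10) gives, at each pull,

$$\Delta Y=\eta G+O(D^{-1/2})+O(1-\pi).\tag{11}$$

Thus $Y=O(T)$, and $x$ stays in an interval of length $O(\log T)=O(\Lambda^{m+1})$. By Lemma A.1, the sum of $\rho$ over the early and late phases has expectation $O(\Lambda^{m+1})$. This sum is the compensator of $\sum_{\text{pulls}}(1-\pi)$, so w.h.p. both are at most $\Lambda^{m+2}$.

Summing (11) gives $Y=S(j)+o(T)$ at $j=T'/2$. Because $1-\pi\le2/Y$, induction on $j$ using (8) extends this identity to $j=\frac32T'$, with $1-\pi=O(1/T)$. The run cannot end in this middle phase, and its contribution to $\sum\rho$ has expectation $O(1)$. The identity persists in the late phase, where it would make $Y$ negative at $j=3T'$. So the run ends earlier, unless we have stopped.

Throughout the run, $\pi\ge e^{\ell_r}/(3D)$. Therefore, w.h.p.,

$$\sum(1-\pi)=\sum\rho/\pi\le D^{1+o(1)}e^{-\ell_r},\qquad\sum\pi_0\le D^{o(1)}e^{-\ell_r}.\tag{12}$$

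It follows that $Z\le D^{o(1)}e^{\ell_{r-1}-\ell_r}=D^{-1/(2n+2)+o(1)}$. Since $Z$ also bounds the compensator of the pulls of other arms, w.h.p. neither stopping rule is triggered.

By (12), w.h.p. there are fewer than $D^2$ idle visits. Each visit with $Y\le\sqrt D$ has $1-\pi\ge1/(1+\sqrt D)$, so there are also fewer than $D^2$ of those. Hence $Y$ exceeds $\sqrt D$ within $D^2$ visits. By Lemma A.1 it then stays above $D^{1/4}$ for the rest of the early phase, w.h.p. This proves (R).

**Step 6: conclusion.** With probability at least $1-\varepsilon'/2-o(1)$, (L) and (R) hold for every $r$ and the firing order satisfies (9). All lulls and all runs of arms smaller than $T_i$ take $O(T_{i-1})$ visits in total. Whenever the running arm has probability $1-o(1)$, the selector's value is $g+o(1)$. Since $cT_i\le T_i'/10$, (7) gives (a).

Let $\sigma_{i,2l-1}$ and $\sigma_{i,2l}$ be the visits at which the $l$-th fired arm of size $T_i$ reaches pull counts $\frac12T_i'$ and $\frac{11}8T_i'$. Then (b) and (c) follow from (R), (7) and $T_i'\le T_i/4$. ∎

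## C Reinforcement Learning

### C.1 Proof of Lemma 4.4

Let the state have $n$ actions, and stop at time $\nu$. Put $\ell=\log T$, $\iota=1/(8n)$, $\rho=d\,\pi(1)(1-\pi(1))$, and

$$\xi=\frac{n\,\theta(1)}{n-1},\qquad y_a=-\frac\xi n-\theta(a)\quad(a\ne1),\qquad z=|\xi-\ell|.$$

Then $\theta(1)-\theta(a)=\xi+y_a$ and $\sum_{a\ne1}y_a=0$. By (2) and (3), Lemma A.1 applies to $\xi$. So $\xi\ge-\iota\ell$ throughout with probability $1-o(1)$, and

$$\mathbb E\sum_t\rho_te^{-bz_t}\le C_b\qquad\text{for every }b>0.\tag{13}$$

**The other logits stay together.** Fix $a\neq1$ and let $u=y_a-\iota z$. Since $\xi+\iota z\ge0$, we have $\pi(a)/\pi(1)\le e^{-u}$. Also $\pi(a)/(1-\pi(1))\le e^{-y_a}\le e^{-u}$. Hence $\mathbb E_t|\Delta\theta(a)|\le Ce^{-u}\rho$.

Convexity gives $\mathbb E_t\Delta z\ge-\mathbb E_t\Delta\xi$. As $\iota<1/n$, there is $c_2>0$ with

$$\mathbb E_t\Delta u\le(-c_2+Ce^{-u})\rho,\qquad\mathbb E_t|\Delta u|\le C(1+e^{-u})\rho.$$

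Let $\psi=e^{\lambda\max(u,0)}$ with $\lambda>0$ small. The increments of $u$ are bounded, so $\psi$ does not move when $u$ is below a fixed negative constant. For $u$ in a bounded range its drift is $O(\rho)$. For large $u$, a Taylor expansion bounds its drift by $-c_3\psi\rho$. In all cases $\mathbb E_t\Delta\psi\le(C-c_3\psi)\rho$.

Now let $\Psi=\psi e^{-bz}$. Using $\psi_{t+1}\le C\psi_t$ and $\mathbb E_t|\Delta z|\le C\rho$, we get

$$\mathbb E_t\Delta\Psi\le(C-c_3\psi+Cb\psi)\rho e^{-bz}\le C\rho e^{-bz}$$

for a sufficiently small $b\le\iota\lambda$. Initially $y_a=o(\ell)$ and $z\sim\ell$, so $\Psi\le1$. Optional stopping and (13) give $\mathbb P(\sup\Psi\ge x)\le C/x$.

So for some $L_1$, with probability at least $1-\epsilon/4$, we have $y_a\le L_1+2\iota z$ for all $a$ at all times. Since the $y_a$ sum to zero,

$$|y_a|\le nL_1+z/4.\tag{14}$$

Constants below may depend on $L_1$.

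**Lower bound.** When $-\iota\ell\le\xi\le\ell$, we have $|\xi|\le\ell-z/2$. With (14) this gives $\rho\ge e^{z/4}/(CT)$. By (13), the expected number of episodes with $\xi\le\ell-L_2$ is at most $CTe^{-L_2/8}$.

For large $L_2$, outside an event of probability $\epsilon/4$, either $\nu<T$, or $\xi$ reaches $\ell-L_2$ by time $T$ and afterwards stays above $\ell-2L_2$. The last part uses Lemma A.1. Together with (14), this proves the lower bound.

**Upper bound.** When $\xi\ge\ell+L_2$, (14) gives $\rho\le Ce^{-3L_2/4}/T$. The total movement of $\xi$ from such positions before time $T$ has expectation at most $Ce^{-3L_2/4}$. For large $L_2$, it follows that $\xi_T\le\ell+L_2+2\eta+1$ outside an event of probability $\epsilon/4$. Applying (14) again finishes the proof. ∎

### C.2 Proof of Lemma 4.5

Call an episode a *deviation* if some $s\in\mathcal C$ takes an action other than $\varphi(s)$. Returns are nonnegative. So until the first deviation, every difference $\theta(s,\varphi(s))-\theta(s,a)$ is nondecreasing and grows by at most $C/T$ per episode. During that time each episode is a deviation with probability at most $C/T$.

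With probability at least $(1-C/T)^{\lceil BT\rceil}$, no deviation occurs in $BT$ episodes. This is bounded away from zero, and we can take $L'=L+C(B+1)$. ∎

### C.3 Proof of Lemma 4.6

We stop, and count the outcome as favorable, if (ii) occurs. Put $\ell=\log T$ and $\xi=\theta(s,b)-\theta(s,a)$, so that initially $|\xi+\ell|\le L$. Call all other logits in $\mathcal C$ *bystanders*. Let $M>L$ be a large constant, to be fixed in Step 2.

**Step 1: a boost.** We show that, with probability bounded below, $\xi$ reaches $-\ell+2M$ within $cT/2$ episodes while no bystander moves by more than 1.

Until then, every action outside $\varphi$ has probability $O(1/T)$, where the constants of this step may depend on $M$. An episode without deviation moves each logit by $O(1/T)$.

Call a deviation *good* if it takes $b$ at $s$, obtains a return of at least $\delta/2$ there, and deviates nowhere else. It raises $\xi$ by at least $\eta\delta/2$ and moves bystanders by $O(1/T)$. Choose $c'\le c/2$ so that all these $O(1/T)$ movements total at most 1 over $c'T$ episodes.

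Because $Q_t(s,b)\ge\delta$ and returns are at most 1, the return after $b$ is at least $\delta/2$ with probability at least $\delta/2$. Deviating at two states has probability $O(T^{-2})$. So each episode is a good deviation with probability $\Omega(1/T)$, and a deviation of any kind with probability $O(1/T)$.

Let $n_0=\lceil2(L+2M+1)/(\eta\delta)\rceil$. With probability bounded below, the next deviation comes within $c'T/n_0$ episodes and is good. Repeating this at most $n_0$ times completes the step.

**Step 2: the crossing.** Put $z=\ell-|\xi|$ and $\rho=d\,\pi(a)\pi(b)$. Continue until $z<M$, or a bystander is more than 2 from its starting value, or $cT/2$ further episodes have passed. The constants in this step do not depend on $M$.

By conservation, $\theta(a)+\theta(b)$ stays within $2K$ of its starting value. Each other logit of $s$ therefore equals $\frac12(\theta(a)+\theta(b))-\frac\ell2+O(1)$. If $\pi_{\rm rest}$ is the total probability of those actions, then

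$$d\,\pi_{\rm rest}\le Ce^{-z/2}\rho,\qquad\rho\ge e^z/(CT).$$

By (2) and (3), $\mathbb E_t|\Delta\xi|\le C\rho$ and $\mathbb E_t\Delta\xi\ge(2\eta\delta-Ce^{-z/2})\rho$. For large $M$ the drift is at least $\eta\delta\rho$, so Lemma A.1 applies. It gives three bounds:

- the probability that $\xi$ falls below $-\ell+M$ is at most $e^{-\lambda M}$;
- the expected duration is at most $CT\,\mathbb E\sum\rho e^{-z}\le CTe^{-M}$;
- the expected total movement of the bystanders at $s$ is at most $C\,\mathbb E\sum\rho e^{-z/2}\le Ce^{-M/2}$.

Bystanders at other states move by $O(1/T)$ in expectation per episode, and hence by at most $Ce^{-M}$ in expectation overall.

Fix $M$ large. By Markov's inequality, with probability at least $1/2$, either (ii) occurs or $\xi$ crosses $\ell-M$ in time with every bystander within 2 of its starting value. At that crossing, $\theta(b)$ exceeds each other logit of $s$ by $\ell+O(M)$. The logits are then $L'$-locked on $\varphi'$ for a constant $L'$. ∎
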